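\documentclass[11pt,reqno]{amsart}
\usepackage[margin=30truemm]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[all]{xy}

\newcommand{\W}{\mathcal{W}}
\newcommand{\tW}{\tilde{\mathcal{W}}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\vp}{\varphi}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exam}[thm]{Example}
\numberwithin{equation}{section}

\begin{document}
\title[A complete invariant of Markov models]
{The geometry of positive transition measures as a complete invariant of finite Markov models}
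\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary 53B12; Secondary 60J10, 62B15, 12H05}
\keywords{information geometry, Markov chains, positive transition measures, Markov embeddings, lumpings, the Ax--Schanuel theorem, random trees}

\begin{abstract}
The transition probabilities on a finite strongly connected graph form a dually flat space, which Nakajima has enlarged to the dually flat {\em space of positive transition measures}.
We show that the geometry of the larger space is a complete statistical invariant.
Two Markov models, each supported on one such graph, can be transformed into each other by Markov embeddings and lumpings if and only if the correspondence between them extends to a divergence-preserving bijection between the exponential families that they generate in the larger spaces.
The same statement for the spaces of transition probabilities is false.
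We also recover Markov embeddings from the geometry: if the source graph has at least two states and is not a cycle, they are exactly the divergence-preserving maps between the larger spaces whose images are exponential families.
The proof uses Ax's method in functional transcendence.
It further shows that a finite irreducible chain with an observable is determined, up to bisimulation, by the limiting cumulant generating function of the observable summed over a uniform random labelled tree.
\end{abstract}

\maketitle

\section{Introduction}

For distributions on finite sets, geometry and statistical equivalence are linked in both directions.
Markov embeddings preserve the dually flat structure \cite{Chentsov, AN}.
Conversely, the potential function of an exponential family is the logarithm of a Laplace transform, so it determines the law of the sufficient statistic.
This is the classical fact that the Hellinger transform determines an experiment up to equivalence \cite{Torgersen}.
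In a related direction, Nagaoka has characterized geometrically the models that are equivalent to a simplex \cite{Nagaoka17}.

For Markov chains, the space $\W$ of transition probabilities on a graph is dually flat \cite{Nagaoka}.
Wolfer and Watanabe introduced Markov embeddings as right inverses of lumpings and proved that they preserve this structure \cite{WW}.
Here the converse fails.
The potential function of $\W$ is the logarithm of a Perron--Frobenius root, and it does not even distinguish a model from its time reversal.
What such roots fail to detect has been studied in symbolic dynamics, where they are called beta functions \cite{Tuncel, MT}, and recently for occupation times \cite{Pemmasani}.

Nakajima \cite{Nakajima} extended $\W$ to the space $\tW$ of {\em positive transition measures}, the positive functions on the edges with Perron--Frobenius root one.
He defined $F$-divergences on it and found one, denoted here by $\D$, which is a Bregman divergence and makes $\tW$ dually flat.
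He proposed this construction as a route to the statistical meaning of the dually flat structure and to a theory of Markov embeddings, and left both as open directions \cite[\S 4.1]{Nakajima}.

In this paper we prove that on $\tW$ the converse holds.
All graphs are finite and strongly connected, and a Markov model is an indexed family of transition probabilities on one graph.
Given two models with the same index set, let $S$ and $S'$ be the exponential families that they generate in $\tW(G)$ and $\tW(G')$.
Our main result (Theorem \ref{thm:main}) says that the models can be transformed into each other by Markov embeddings and lumpings exactly when their correspondence extends to a bijection $\Phi:S\to S'$ preserving $\D$.
In that case both are images of a single model under Markov embeddings, and the exponential family $S_0$ generated by that model fits into a diagram
$$\xymatrix{
S \ar[rr]^{\Phi}_{\sim} & & S' \\
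& S_0 \ar[ul]^{\Lambda_*} \ar[ur]_{\Lambda'_*} &
}$$
No genericity or minimality is assumed, and the two graphs may have different sizes.
For example, a pair of chains is determined up to equivalence by the speed of the exponential geodesic joining them in $\tW$ (Corollary \ref{cor:pair}).
In contrast, Nagaoka's structure, all $F$-divergences and all R\'enyi divergence rates together do not determine it (Example \ref{ex:two}).

The same argument gives two further results.
First, if $G$ has at least two states and is not a cycle, then a map $\tW(G)\to\tW(G')$ is a Markov embedding if and only if it preserves $\D$ and its image is an exponential family (Theorem \ref{thm:emb}).
The characterization in \cite[Theorem 4.1]{WW} starts from a linear right inverse of a given lumping; here both the linearity and the lumping are conclusions.
Second, the potential function of $\tW$ governs the large deviations of Markov chains indexed by uniform random labelled trees, studied by Dembo, M\"orters and Sheffield \cite{DMS}.
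We show that the limiting cumulant generating function of one additive functional on such trees determines the chain and the functional up to bisimulation (Theorem \ref{thm:tree}).

The source of this rigidity is transcendence.
The natural parameter of $f\in\tW$ is $\log f$ minus a term which is affine in $f$ and vanishes on $\W$.
Using the differential-algebraic method of Ax \cite{Ax}, we show that an isomorphism of exponential families extends to one which respects these two terms separately.
The affine term records the transitions available at the next step, and this is the information needed to construct a lumping.

In $\S 2$ we set up the natural parameters of $\tW$ and their behaviour under embeddings and lumpings.
The rigidity theorem is proved in $\S 3$.
We apply it to Markov models and Markov embeddings in $\S 4$, and to random trees in $\S 5$.
Some remaining questions are collected in $\S 6$.

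\section{Positive transition measures and Markov embeddings}

By a {\em graph} $G=(\X,\E)$ we mean a finite strongly connected directed graph with at least one edge.
Loops and parallel edges are allowed (see Remark \ref{rem:simple}).
An edge $e$ goes from the state $s(e)$ to the state $t(e)$, and $\E_x:=s^{-1}(x)$.
Products, logarithms and exponentials of functions are taken pointwise, $\one$ is the constant function, and $\la\cdot,\cdot\ra$ is the standard pairing.

Let $\F^+=\F^+(G)$ be the set of positive functions on $\E$.
For $f\in\F^+$, let $A(f)$ be the matrix whose $(x,y)$ entry is the sum of $f$ over the edges from $x$ to $y$.
Let $r(f)$ be its Perron--Frobenius root and $\mu_f$ its positive left eigenvector of total mass one.
Both are real analytic in $f$, because $r(f)$ is a simple eigenvalue.
Put
$$
\rho_f(x):=\sum_{e\in\E_x}f(e)-1,\qquad
\W:=\{f\in\F^+\mid \rho_f=0\},\qquad
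\tW:=\{f\in\F^+\mid r(f)=1\}.
$$
Then $\W\subset\tW$.
Since $r$ is homogeneous of degree one, $\tW$ is an analytic hypersurface.

We recall the structure constructed in \cite[\S 3]{Nakajima}.
For $f\in\tW$ put $\eta_f(e):=\mu_f(s(e))f(e)$, and for a function $\eta$ on $\E$ put $\eta^x:=\sum_{t(e)=x}\eta(e)$.
Then $\eta_f^x=\mu_f(x)$.
The map $f\mapsto\eta_f$ is a diffeomorphism from $\tW$ onto the open probability simplex on $\E$, with inverse $f(e)=\eta(e)/\eta^{s(e)}$.
The dual potential function and the $F$-divergences are
$$
\bar\vp(\eta)=\sum_{e\in\E}\eta(e)\log\frac{\eta(e)}{\eta^{s(e)}},\qquad
\D_F(f,g)=\sum_{e\in\E}\eta_f(e)F\left(\frac{g(e)}{f(e)}\right).
$$
We write $\D$ for $\D_F$ with $F(\tau)=-\log\tau+\tau-1$.
It is non-negative and vanishes only when $f=g$.
The gradient of $\bar\vp$ at $\eta_f$ is
\begin{equation}\label{eq:theta}
\theta_f:=\log f-\rho_f\circ t .
\end{equation}
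In particular $\theta_w=\log w$ for $w\in\W$.
For $f,g\in\tW$ we have $\la\eta_f,\rho_g\circ t\ra=\la\mu_f,\rho_g\ra=\la\eta_f,g/f-\one\ra$, and hence
\begin{equation}\label{eq:D}
\bar\vp(\eta_f)=\la\eta_f,\theta_f\ra,\qquad
\D(f,g)=\la\eta_f,\theta_f-\theta_g\ra .
\end{equation}
Differentiating $\D$ on the diagonal, we obtain on $\tW$
\begin{equation}\label{eq:h}
\la\eta,d\theta\ra=0,\qquad
h:=\la d\eta,d\theta\ra=\sum_{e\in\E}\eta_f(e)\,(d\log f(e))^2 .
\end{equation}
The tensor $h$ is the Riemannian metric of the dually flat structure.
The next lemma shows that $\theta$ modulo constants is a global coordinate.

\begin{lem}\label{lem:psi}
The map $\tW\times\R\to\R^\E$, $(f,c)\mapsto\theta_f+c\one$, is an analytic diffeomorphism.
Denote its inverse by $a\mapsto(f_a,\psi(a))$.
Then $\nabla\psi(a)=\eta_{f_a}$ and
\begin{equation}\label{eq:var}
\psi(a)=\max_{f\in\tW}\{\la\eta_f,a\ra-\bar\vp(\eta_f)\},
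\end{equation}
where the maximum is attained only at $f_a$.
\end{lem}
\begin{proof}
If $a=\theta_g+c\one$, the expression in braces equals $c-\D(f,g)$ by (\ref{eq:D}).
So the map is injective, and (\ref{eq:var}) holds on its image.
If $d\theta(v)+c\one=0$, then (\ref{eq:h}) gives first $c=0$ and then $v=0$.
Thus the map is a local analytic diffeomorphism.
Pairing $da=d\theta+\one\, d\psi$ with $\eta$ gives the gradient of $\psi$.

It remains to prove surjectivity.
Fix $a$.
Extend each summand $p\log(p/q)$ of $\bar\vp$ by $0$ for $p=0$ and by $+\infty$ for $p>0=q$.
The extension is convex and lower semicontinuous, so $\la\eta,a\ra-\bar\vp(\eta)$ attains a finite maximum at some $\eta$ in the closed simplex.

Suppose that $\eta$ lies on the boundary.
Then some edge $e_0$ satisfies $\eta(e_0)=0<\eta^{s(e_0)}$.
Indeed, otherwise no edge would leave the non-empty set $\{x\mid\eta^x>0\}$, so this set would be $\X$ and $\eta$ would be positive.
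Move to $(1-\varepsilon)\eta+\varepsilon\eta^*$ with $\eta^*$ in the interior.
By convexity every summand of $\bar\vp$ increases by at most a constant times $\varepsilon$, while the summand of $e_0$ changes by $\eta^*(e_0)\varepsilon\log\varepsilon+O(\varepsilon)$.
For small $\varepsilon$ this contradicts maximality.
Hence $\eta=\eta_g$ for some $g\in\tW$, and the Lagrange condition gives $a-\theta_g\in\R\one$.
\end{proof}

We call $\psi=\psi_G$ the {\em potential function} of $\tW$.
It satisfies $\psi(a+c\one)=\psi(a)+c$.
An {\em exponential family in $\tW$} is a set $\{f_a\mid a\in\mathcal{A}\}$, where $\mathcal{A}\subset\R^\E$ is an affine subspace.
The {\em exponential hull} of a family $g=(g_j)_{j\in J}$ in $\tW$ is the smallest exponential family containing it; it corresponds to the affine span of the $\theta_{g_j}$.
For a finitely supported probability vector $\alpha$ on $J$, we put
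\begin{equation}\label{eq:H}
\Hc_\alpha(g):=\min_{f\in\tW}\sum_j\alpha_j\D(f,g_j)=-\psi\Big(\sum_j\alpha_j\theta_{g_j}\Big).
\end{equation}
The second equality follows from (\ref{eq:D}) and (\ref{eq:var}), which also show that the minimum is attained in the exponential hull.
If $G$ has one state, then $\exp(-\Hc_\alpha(g))=\sum_e\prod_jg_j(e)^{\alpha_j}$ is the classical Hellinger transform.

We turn to lumpings \cite{KS} and Markov embeddings \cite{WW}.
A homomorphism of graphs maps states to states and edges to edges, and commutes with $s$ and $t$.

\begin{dfn}
Let $\kappa:G\to K$ be a homomorphism.
We say that $f\in\F^+(G)$ {\em lumps to} $g\in\F^+(K)$ along $\kappa$ if
$$
\sum_{e\in\E_x,\ \kappa(e)=b}f(e)=g(b)
$$
for every state $x$ of $G$ and every edge $b$ of $K$ leaving $\kappa(x)$.
If $\Lambda\in\F^+(G)$ lumps to $\one$, then the map
$$
\Lambda_*:\F^+(K)\to\F^+(G),\qquad \Lambda_*g:=\Lambda\cdot(g\circ\kappa)
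$$
is called a {\em Markov embedding}.
\end{dfn}

If some $f$ lumps along $\kappa$, then $\kappa$ maps $\E_x$ onto the edges leaving $\kappa(x)$.
As $K$ is strongly connected, $\kappa$ is then surjective.
The function $\Lambda_*g$ lumps to $g$.
Conversely, if $f$ lumps to $g$, then $f=\Lambda_*g$ with $\Lambda=f/(g\circ\kappa)$.

\begin{lem}\label{lem:mono}
Let $\kappa:G\to K$ be a homomorphism.
\begin{enumerate}
\item A Markov embedding $\Lambda_*$ maps $\tW(K)$ into $\tW(G)$ and $\W(K)$ into $\W(G)$, and
\begin{equation}\label{eq:emb}
\theta_{\Lambda_*g}=\log\Lambda+\theta_g\circ\kappa,\qquad
\psi_G(\log\Lambda+a\circ\kappa)=\psi_K(a).
\end{equation}
It preserves $\D$ and every $\Hc_\alpha$, and it maps the exponential hull of a family onto that of its image.
\item If $w_j\in\W(G)$ lumps to $v_j\in\W(K)$ along $\kappa$ for every $j$, then $\Hc_\alpha(v)\le\Hc_\alpha(w)$.
\end{enumerate}
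\end{lem}
\begin{proof}
(1) Let $f=\Lambda_*g$, and let $\bar\mu$ be the push-forward of $\mu_f$ by $\kappa$.
Since $f$ lumps to $g$,
$$
\sum_{\kappa(e)=b}\mu_f(s(e))f(e)=\bar\mu(s(b))g(b).
$$
Summing over the edges $b$ with a given end point gives $r(f)\bar\mu^T=\bar\mu^TA(g)$.
Hence $r(f)=r(g)$ and $\bar\mu=\mu_g$.
For $g\in\tW(K)$ it follows that $\kappa$ pushes $\eta_f$ forward to $\eta_g$, so $\D$ is preserved.
Moreover $\rho_f=\rho_g\circ\kappa$.
This gives (\ref{eq:emb}), and the other claims follow.

(2) Put $a=\sum_j\alpha_j\log w_j$, $\bar a=\sum_j\alpha_j\log v_j$, $g=f_{\bar a}$ and $c=\psi_K(\bar a)$, so that $g=\exp(\bar a-c\one+\rho_g\circ t)$.
Let $\sigma=\rho_g\circ\kappa$ and $k=\exp(a-c\one+\sigma\circ t)$.
H\"older's inequality gives $\sum_{e\in\E_x,\,\kappa(e)=b}\exp a(e)\le\exp\bar a(b)$, and therefore $\rho_k\le\sigma$.
For $f\in\tW(G)$, the inequality $\log\tau\le\tau-1$ yields
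$$
\la\eta_f,a\ra-\bar\vp(\eta_f)-c
=\la\eta_f,\log(k/f)\ra-\la\mu_f,\sigma\ra
\le\la\mu_f,\rho_k-\sigma\ra\le0 .
$$
Thus $\psi_G(a)\le c$ by (\ref{eq:var}), which is the claim.
\end{proof}

\section{Rigidity of the dually flat structure}

We begin with the transcendence input.
It is a variant of the Ax--Schanuel theorem in which linear relations may have arbitrary real coefficients.
Its two main steps, descending a dependence among closed forms to the constants and comparing poles, are taken from Ax's method \cite{Ax}.
We give a full proof in the form that we need.

\begin{lem}\label{lem:Ax}
Let $I$ be a finite set, $P:\R^I\to\R^I$ a polynomial map, and $\Theta(z):=\log z-P(z)$ for $z\in(0,\infty)^I$.
Let $\Gamma\subset(0,\infty)^I$ be a non-empty connected analytic submanifold, and $L\subset\R^I$ a linear subspace containing $\Theta(\Gamma)$.
Then there are a linear subspace $\hat L\supset L$ and an analytic submanifold $V\subset(0,\infty)^I$ meeting $\Gamma$ such that
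\begin{enumerate}
\item every polynomial vanishing on $\Gamma$ vanishes on $V$,
\item $\Theta(V)\subset\hat L$ and $\dim V-\dim\Gamma\ge\dim\hat L-\dim L$,
\item $P(z)-P(z')\in\hat L$ for all $z,z'\in\Gamma$.
\end{enumerate}
\end{lem}
\begin{proof}
The ideal $\mathfrak p\subset\R[z]$ of polynomials vanishing on $\Gamma$ is prime, by the identity theorem.
Let $\K$ be the fraction field of $\R[z]/\mathfrak p$, let $q$ be its transcendence degree over $\R$, and let $\Omega$ be its space of K\"ahler differentials over $\R$.
This is the quotient of $\bigoplus_i\K\,dz_i$ by the differentials of a finite set of generators of $\mathfrak p$, and it has dimension $q$.
So the Jacobian matrix of these generators has rank $|I|-q$ over $\K$.
The real zeros of $\mathfrak p$ at which it has this rank form an analytic manifold $Z$ of dimension $q$, whose tangent spaces are the kernels of the matrix \cite[\S 3.3]{BCR}.

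A polynomial outside $\mathfrak p$ is non-zero on a dense open subset of $\Gamma$.
By a {\em generic} point we mean a point of $\Gamma$ at which the finitely many such polynomials occurring below, as denominators or as minors, do not vanish.
Near a generic point, $\Gamma$ is contained in $Z$, the elements of $\Omega$ under consideration are analytic $1$-forms on $Z$, and identities among them hold on $Z$.
Those which are linearly independent over $\K$ are pointwise independent there.

For $n\in L^\perp$ put
$$
\omega_n:=\sum_{i\in I}n_i\frac{dz_i}{z_i}-d\la n,P\ra\in\Omega .
$$
As a form on $Z$ it equals $d\la n,\Theta\ra$.
Hence it is closed and annihilates the tangent vectors of $\Gamma$.
Let
$$
N:=\{n\in L^\perp\mid\omega_n=0\text{ in }\Omega\},\qquad \hat L:=N^\perp .
$$
Let $n_1,\dots,n_m$ be a basis of a complement of $N$ in $L^\perp$, so that $m=\dim\hat L-\dim L$.

We claim that $\omega_{n_1},\dots,\omega_{n_m}$ are linearly independent over $\K$.
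If not, after reordering we have $\omega_{n_1}=\sum_{j=2}^kc_j\omega_{n_j}$, with $c_j\in\K$ and with $\omega_{n_2},\dots,\omega_{n_k}$ independent.
Exterior differentiation gives $\sum_jdc_j\wedge\omega_{n_j}=0$.
Contracting with a tangent vector $v$ of $\Gamma$ at a generic point gives $\sum_jdc_j(v)\,\omega_{n_j}=0$, so $dc_j(v)=0$ for all $j$.
Thus each $c_j$ is constant on a non-empty open subset of $\Gamma$.
By the identity theorem it is a real constant as an element of $\K$.
Then $n_1-\sum_jc_jn_j\in N$, a contradiction.

Let $V$ be a small connected neighborhood in $Z$ of a generic point $p$.
Property (1) is clear.
The $m$ forms are independent on $T_pV$ and vanish on $T_p\Gamma$, so $\dim V\ge\dim\Gamma+m$.
For $n\in N$, the function $\la n,\Theta\ra$ is constant on $V$ and is zero at $p$.
This proves (2).

For (3), let $n\in N$ and let $Q\in\K$ be the class of $\la n,P\ra$.
We must show that $Q$ is constant on $\Gamma$.
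Suppose that $Q$ is transcendental over $\R$, and complete it to a transcendence basis $Q,y_2,\dots,y_q$.
The field of Puiseux series in $Q^{-1}$ over an algebraic closure of $\R(y_2,\dots,y_q)$ is algebraically closed, so $\K$ embeds in it over $\R(Q,y_2,\dots,y_q)$.
Termwise differentiation $\partial$ with respect to $Q$ is an $\R$-derivation of this field.
Hence $\omega_n=0$ implies
$$
\sum_{i\in I}n_i\frac{\partial z_i}{z_i}=1 .
$$
This is impossible, because the logarithmic derivative of a non-zero Puiseux series in $Q^{-1}$ contains only powers of $Q$ with exponent at most $-1$.
So $Q$ is algebraic over $\R$.
It then takes finitely many values on the connected set $\Gamma$, and is constant.
\end{proof}

Now fix two graphs $G=(\X,\E)$ and $G'=(\X',\E')$, and a point $z_0=(f_0,f_0')\in\tW(G)\times\tW(G')$.
We regard a pair of functions on $\E$ and $\E'$ as one function on $I:=\E\sqcup\E'$, and likewise for states.
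Thus $\rho_z$ and $\theta_z=\log z-\rho_z\circ t$ are defined for all $z\in(0,\infty)^I$.
Put
$$
\Sigma:=\{a\in\R^I\mid\psi_G(\theta_{f_0}+a|_\E)=\psi_{G'}(\theta_{f_0'}+a|_{\E'})\}.
$$

\begin{dfn}
A linear subspace $L\subset\R^I$ is {\em isometric at $z_0$} if $\one\in L\subset\Sigma$.
It {\em descends} if there are a graph $K$, homomorphisms $\kappa:G\to K$ and $\kappa':G'\to K$, and $g\in\F^+(K)$, such that $f_0$ and $f_0'$ both lump to $g$ and every $a\in L$ has the form $(\bar a\circ\kappa,\bar a\circ\kappa')$.
\end{dfn}

An isometric subspace parametrizes two exponential families with the same potential function.
For $a\in\R^I$ and $x\in\X\sqcup\X'$, we set
$$
U_a(x):=\sum_{i\in I,\ s(i)=x}z_0(i)\exp a(i).
$$
The following closure property is the key step.

\begin{prop}\label{prop:closure}
Let $L$ be maximal among the subspaces which are isometric at $z_0$.
Then
\begin{equation}\label{eq:closure}
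U_a\circ t-r\big(f_0\exp(a|_\E)\big)\,U_0\circ t\in L\qquad\text{for all }a\in L .
\end{equation}
\end{prop}
\begin{proof}
Put $P(z):=\rho_z\circ t+\theta_{z_0}$, which is an affine map, so that $\Theta(z)=\log z-P(z)=\theta_z-\theta_{z_0}$.
By Lemma \ref{lem:psi},
$$
\Xi:\tW(G)\times\tW(G')\times\R\to\R^I,\qquad\Xi(z,c):=\Theta(z)+c\one
$$
is an analytic embedding with image $\Sigma$.
As $\one\in L\subset\Sigma$, we have $\Xi^{-1}(L)=\Gamma\times\R$, where
$$
\Gamma:=\{z\in\tW(G)\times\tW(G')\mid\Theta(z)\in L\}
$$
is an analytic submanifold diffeomorphic to $L/\R\one$.
It is connected, contains $z_0$, and has dimension $\dim L-1$.

Take $\hat L$ and $V$ from Lemma \ref{lem:Ax}, and let $p\in V\cap\Gamma$.
The polynomials $\det(\mathrm{Id}-A(f))$ and $\det(\mathrm{Id}-A(f'))$ in $z=(f,f')$ vanish on $\Gamma$, hence on $V$.
For $z$ near $p$, each of $A(f)$ and $A(f')$ has only one eigenvalue near $1$, namely its Perron--Frobenius root.
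After shrinking $V$ around $p$, we therefore have $V\subset\tW(G)\times\tW(G')$.
Then $\Xi(V\times\R)$ is a submanifold of $\hat L$ of dimension $\dim V+1\ge\dim\hat L$.
So it is open in $\hat L$, and it lies in $\Sigma$.
Since $\Sigma$ is the zero set of an analytic function on $\R^I$, we get $\hat L\subset\Sigma$.
By maximality, $\hat L=L$.

Lemma \ref{lem:Ax} (3) now shows that, for every $z\in\Gamma$,
$$
(\rho_z-\rho_{z_0})\circ t\in L,\qquad\text{and hence}\qquad
\log(z/z_0)=\Theta(z)+(\rho_z-\rho_{z_0})\circ t\in L .
$$
Consider the map $\Gamma\times\R\to L$ sending $(z,c)$ to $a=\log(z/z_0)+c\one$.
It is an immersion, because $(z,c)$ is recovered smoothly from $a$ by $\exp c=r(f_0\exp(a|_\E))$ and $z=z_0\exp(a-c\one)$.
The dimensions agree, so its image is open in $L$.
On this image $U_a=(\exp c)(\one+\rho_z)$, while $U_0=\one+\rho_{z_0}$.
The vector in (\ref{eq:closure}) is therefore $(\exp c)(\rho_z-\rho_{z_0})\circ t$, which belongs to $L$.
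By analyticity, (\ref{eq:closure}) holds on all of $L$.
\end{proof}

\begin{prop}\label{prop:descend}
Let $L$ be isometric at $z_0$, and suppose that $U_a\circ t\in L$ for all $a\in L$.
Then $L$ descends.
\end{prop}
\begin{proof}
For $i\in I$, let $\lambda_i\in L^*$ be the functional $a\mapsto a(i)$.
For $x\in\X\sqcup\X'$, consider the finitely supported measure
$$
\nu_x:=\sum_{s(i)=x}z_0(i)\,\delta_{\lambda_i}
$$
on $L^*$.
It is determined by its Laplace transform, which is the function $a\mapsto U_a(x)$ on $L$.
By assumption $U_a(t(i))=\lambda_i(U_a\circ t)$ for $a\in L$.
Consequently
\begin{equation}\label{eq:next}
\lambda_i=\lambda_j\quad\Longrightarrow\quad\nu_{t(i)}=\nu_{t(j)} .
\end{equation}

Define a directed graph $K$ as follows.
Its states are the distinct measures $\nu_x$, and its edges are the distinct pairs $(\nu_{s(i)},\lambda_i)$.
Such an edge goes from $\nu_{s(i)}$ to $\nu_{t(i)}$, which is well defined by (\ref{eq:next}).
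The maps $x\mapsto\nu_x$ and $i\mapsto(\nu_{s(i)},\lambda_i)$ give homomorphisms $\kappa:G\to K$ and $\kappa':G'\to K$.
By construction, $f_0$ and $f_0'$ lump to the function $g(\nu,\lambda):=\nu(\{\lambda\})$.
Every $a\in L$ is the pull-back of $\bar a(\nu,\lambda):=\lambda(a)$.

It remains to show that $K$ is strongly connected.
It is the union of the strongly connected subgraphs $\kappa(G)$ and $\kappa'(G')$, and each of them contains all edges of $K$ leaving its states.
So it suffices to find a state common to both.
Differentiating the equation of $\Sigma$ at $0$ along $b\in L$ gives $\la\eta_{f_0},b|_\E\ra=\la\eta_{f_0'},b|_{\E'}\ra$.
Taking $b=U_a\circ t$, we obtain
$$
\sum_{x\in\X}\mu_{f_0}(x)U_a(x)=\sum_{x'\in\X'}\mu_{f_0'}(x')U_a(x')\qquad(a\in L).
$$
Hence $\sum_x\mu_{f_0}(x)\nu_x=\sum_{x'}\mu_{f_0'}(x')\nu_{x'}$.
In particular $\lambda_e=\lambda_{e'}$ for some $e\in\E$ and $e'\in\E'$, and then $\nu_{t(e)}=\nu_{t(e')}$ by (\ref{eq:next}).
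\end{proof}

\begin{thm}\label{thm:rigid}
If $z_0\in\W(G)\times\W(G')$, then every subspace which is isometric at $z_0$ descends.
\end{thm}
\begin{proof}
We may enlarge the subspace to a maximal isometric subspace $L$.
Since $f_0$ and $f_0'$ are transition probabilities, $U_0\circ t=\one\in L$.
Proposition \ref{prop:closure} gives $U_a\circ t\in L$ for all $a\in L$, and Proposition \ref{prop:descend} applies.
\end{proof}

\section{Markov equivalence and the dually flat structure}

A {\em Markov model} on $G$ is a family $w=(w_j)_{j\in J}$ in $\W(G)$, indexed by an arbitrary non-empty set $J$.
A Markov embedding transforms a model by acting on all its members.
A lumping along $\kappa$ transforms it if all its members lump along $\kappa$.
In analogy with Chentsov's definition \cite{Chentsov}, we call two models with the same index set {\em Markov equivalent} if each can be transformed into the other by a finite sequence of Markov embeddings and lumpings.

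\begin{thm}\label{thm:main}
For Markov models $w=(w_j)_{j\in J}$ on $G$ and $w'=(w'_j)_{j\in J}$ on $G'$, the following are equivalent.
\begin{enumerate}
\item The models $w$ and $w'$ are Markov equivalent.
\item There are a Markov model $(v_j)_{j\in J}$ on some graph and Markov embeddings $\Lambda_*$, $\Lambda'_*$ such that $w_j=\Lambda_*v_j$ and $w'_j=\Lambda'_*v_j$ for all $j$.
\item There is a bijection $\Phi$ from the exponential hull of $w$ in $\tW(G)$ onto that of $w'$ in $\tW(G')$ which preserves $\D$ and satisfies $\Phi(w_j)=w'_j$ for all $j$.
\item $\Hc_\alpha(w)=\Hc_\alpha(w')$ for all finitely supported probability vectors $\alpha$ on $J$.
\end{enumerate}
\end{thm}
\begin{proof}
Assume (2).
Lumping to $(v_j)$ and then embedding gives (1), and $\Phi=\Lambda'_*\circ\Lambda_*^{-1}$ gives (3) by Lemma \ref{lem:mono} (1).
Next, (1) implies (4), since by Lemma \ref{lem:mono} neither kind of transformation increases $\Hc_\alpha$.
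Also (3) implies (4), since the minimum in (\ref{eq:H}) may be taken over the exponential hull.

Assume (4).
Fix an index $0\in J$, and let $L$ be spanned by $\one$ and the vectors
$$
a_j:=(\theta_{w_j}-\theta_{w_0},\ \theta_{w'_j}-\theta_{w'_0})=\big(\log(w_j/w_0),\ \log(w'_j/w'_0)\big).
$$
Take $z_0=(w_0,w'_0)$.
By (\ref{eq:H}), $\Sigma$ contains the convex hull of the $a_j$.
As $a_0=0$, this hull has interior points in the linear span of the $a_j$, so by analyticity $\Sigma$ contains the span.
Since $\Sigma$ is invariant under adding constants, $L$ is isometric at $z_0$.

By Theorem \ref{thm:rigid}, $L$ descends.
Thus $w_0=\Lambda_*g$ and $w'_0=\Lambda'_*g$ for some $g\in\F^+(K)$, and $a_j=(\bar a_j\circ\kappa,\bar a_j\circ\kappa')$.
With $v_j:=g\exp\bar a_j$ we get $w_j=\Lambda_*v_j$ and $w'_j=\Lambda'_*v_j$.
Finally $\rho_{v_j}\circ\kappa=\rho_{w_j}=0$, so $v_j\in\W(K)$.
This proves (2).
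\end{proof}

For a pair of chains and $\alpha\in[0,1]$, put
$$
a(\alpha):=(1-\alpha)\log w_0+\alpha\log w_1,\qquad
\gamma(\alpha):=f_{a(\alpha)},\qquad
\Hc_\alpha(w_0,w_1):=-\psi(a(\alpha)).
$$
The curve $\gamma$ is the exponential geodesic of $\tW$ from $w_0$ to $w_1$.

\begin{cor}\label{cor:pair}
For any graphs $G$ and $G'$ there is an integer $N$ such that the following are equivalent for all pairs $(w_0,w_1)$ in $\W(G)$ and $(w'_0,w'_1)$ in $\W(G')$.
\begin{enumerate}
\item The two pairs are Markov equivalent.
\item Their exponential geodesics have the same speed at every $\alpha\in[0,1]$.
\item $\Hc_\alpha(w_0,w_1)=\Hc_\alpha(w'_0,w'_1)$ for at least $N$ values of $\alpha\in[0,1]$.
\end{enumerate}
\end{cor}
\begin{proof}
The function $\alpha\mapsto\psi(a(\alpha))$ vanishes at $0$ and $1$.
By Lemma \ref{lem:psi} and (\ref{eq:h}), its second derivative is $\la\dot\eta,\dot a\ra=\la\dot\eta,\dot\theta\ra=h(\dot\gamma,\dot\gamma)$.
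So (2) is equivalent to condition (4) of Theorem \ref{thm:main}, and hence to (1).

The relation $\psi(a)=c$ holds if and only if there are positive $f$ and $\mu$ with $\mu^TA(f)=\mu^T$ and $f=\exp(a-c\one+\rho_f\circ t)$.
Thus $\psi$ is definable in the real exponential field, which is o-minimal \cite{Wilkie}.
In such a structure the finite members of a definable family of sets have bounded cardinality \cite{vdD}.
Apply this to the sets of $\alpha\in[0,1]$ at which equality holds in (3), parametrized by the four chains, and let $N$ exceed the bound.
By analyticity each of these sets is finite or is all of $[0,1]$.
So (3) is also equivalent to condition (4) of Theorem \ref{thm:main}.
\end{proof}

\begin{rem}\label{rem:simple}
The graph $K$ in Theorem \ref{thm:main} (2) may have parallel edges even when $G$ and $G'$ do not.
The equivalence can nevertheless be realized without parallel edges, as in the setting of \cite{Nakajima, WW}.
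Form the directed graph with states $(x,x')$ such that $\kappa(x)=\kappa'(x')$ and edges $(e,e')$ such that $\kappa(e)=\kappa'(e')$.
Take a strongly connected component which no edge leaves.
It has no parallel edges if $G$ and $G'$ have none.
The model $\Lambda(e)\Lambda'(e')v_j(\kappa(e))$ on it is the image of both $w$ and $w'$ under Markov embeddings.
So one embedding followed by one lumping suffices in each direction.
\end{rem}

The next example shows that the passage from $\W$ to $\tW$ is essential.

\begin{exam}\label{ex:two}
Let two walkers move on $G$, a fair coin deciding at each step which of them moves.
Formally, $G^{(2)}$ has the states $\X\times\X$.
For each $e\in\E$ and $y\in\X$ it has one edge $(s(e),y)\to(t(e),y)$ and one edge $(y,s(e))\to(y,t(e))$, and $f^{(2)}$ gives both the weight $f(e)/2$.
Then
$$
A(f^{(2)})=\tfrac12\big(A(f)\otimes\mathrm{Id}+\mathrm{Id}\otimes A(f)\big),\qquad
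r(f^{(2)})=r(f),\qquad\mu_{f^{(2)}}=\mu_f\otimes\mu_f .
$$
The edges lying over $e$ have total $\eta_{f^{(2)}}$-mass $\eta_f(e)$, so $f\mapsto f^{(2)}$ preserves every $F$-divergence.
It preserves $r(w_0^{1-\alpha}w_1^\alpha)$ for all $\alpha$, hence all R\'enyi divergence rates.
A function $u\circ t-u\circ s$ on $\E$ lifts to a function of the same form, with $u(x_1)+u(x_2)$ in place of $u(x)$.
Thus exponential families of $\W(G)$ in the sense of \cite{Nagaoka} are mapped isomorphically onto exponential families of $\W(G^{(2)})$.

On the other hand, for a pair $(w_0,w_1)$ put $d(x):=\sum_{e\in\E_x}w_0(e)\log(w_0(e)/w_1(e))$.
A Markov embedding replaces $d$ by $d\circ\kappa$.
By Theorem \ref{thm:main} (2), the set of values of $d$ is therefore an invariant of Markov equivalence.
For $(w_0^{(2)},w_1^{(2)})$ the values are $(d(x_1)+d(x_2))/2$.
Whenever $d$ is not constant, this set is strictly larger, and the two pairs are not Markov equivalent.
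\end{exam}

We now characterize the Markov embeddings themselves.
The following lemma will allow us to do so without assuming that the map respects $\W$.

\begin{lem}\label{lem:Picard}
If $G$ has at least two states and is not a cycle, then $a\mapsto r(\exp a)$ is not a finite linear combination of exponentials of real linear forms on $\R^\E$.
\end{lem}
\begin{proof}
Take a simple cycle $C$ of length $p\ge2$.
Since $G\ne C$, some edge outside $C$ leaves a state $x$ of $C$.
Continue this edge by a shortest path back to $C$, and let $G_0$ be the union of $C$ and the resulting path.
In $G_0$ only $x$ has two outgoing edges.
So there are exactly two loops of first return to $x$, namely $C$ and a loop of some length $q\ge1$.

Give the weight $\exp\zeta$ to the edge of $C$ leaving $x$, the weight $1$ to the other edges of $G_0$, and the weight $\exp(-\tau)$ to the edges outside $G_0$.
If the lemma were false, $r$ would be a finite sum $\sum_\beta R_\beta(\zeta)\exp(\beta\tau)$ with real $\beta$ and entire functions $R_\beta$.
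As $\tau\to\infty$, it converges to the Perron--Frobenius root $R(\zeta)$ of the weighted graph $G_0$.
Hence $R=R_0$ is entire.
The eigenvector equation along the two loops gives $(\exp\zeta)R^{-p}+R^{-q}=1$, that is,
$$
\exp\zeta=R^{p-q}(R^q-1).
$$
This identity extends to complex $\zeta$.
So $R$ is non-constant and omits all $q$-th roots of unity, and if $q=1$ it also omits $0$.
This contradicts Picard's theorem.
\end{proof}

\begin{thm}\label{thm:emb}
Let $\Phi:\tW(G)\to\tW(G')$ be any map.
Assume either that $G$ has at least two states and is not a cycle, or that $\Phi$ sends some point of $\W(G)$ into $\W(G')$.
Then $\Phi$ is the restriction of a Markov embedding if and only if it preserves $\D$ and its image is an exponential family.
\end{thm}
\begin{proof}
Necessity follows from Lemma \ref{lem:mono} (1).
For sufficiency, choose $w\in\W(G)$, with $\Phi(w)\in\W(G')$ under the second assumption, and put $z_0=(w,\Phi(w))$.
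For a family in the image of $\Phi$, the minimum in (\ref{eq:H}) is attained in that image.
Hence $\Phi$ preserves every $\Hc_\alpha$.
As in the proof of Theorem \ref{thm:main}, it follows that $\one$ and the vectors
\begin{equation}\label{eq:graph}
(\theta_f-\theta_w,\ \theta_{\Phi(f)}-\theta_{\Phi(w)}),\qquad f\in\tW(G),
\end{equation}
span a subspace which is isometric at $z_0$.
Let $L$ be a maximal isometric subspace containing it.
By Lemma \ref{lem:psi}, the restriction map $L\to\R^\E$ is surjective.

We claim that $U_0\circ t\in L$.
Under the second assumption $U_0\circ t=\one$.
Under the first, suppose that $U_0\circ t\notin L$, and choose $n\in L^\perp$ with $\la n,U_0\circ t\ra=1$.
Then (\ref{eq:closure}) gives
$$
r\big(w\exp(a|_\E)\big)=\la n,U_a\circ t\ra\qquad(a\in L).
$$
Composing with a linear section $\R^\E\to L$, we contradict Lemma \ref{lem:Picard}.
This proves the claim.

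By Propositions \ref{prop:closure} and \ref{prop:descend}, $L$ descends along some $\kappa:G\to K$ and $\kappa':G'\to K$.
Every function on $\E$ is then a pull-back by $\kappa$, so $\kappa$ is bijective on edges.
As it maps each $\E_x$ onto the edges leaving $\kappa(x)$, it is also bijective on states.
We may thus take $K=G$ and $\kappa=\mathrm{id}$.
Then $\Phi(w)$ lumps to $w$, so $\Phi(w)=\Lambda_*w$ for a Markov embedding $\Lambda_*$ associated with $\kappa'$.
Since the vectors (\ref{eq:graph}) lie in $L$, equation (\ref{eq:emb}) gives
$$
\theta_{\Phi(f)}=\theta_{\Lambda_*w}+(\theta_f-\theta_w)\circ\kappa'=\theta_{\Lambda_*f}
$$
for all $f\in\tW(G)$.
Hence $\Phi(f)=\Lambda_*f$.
\end{proof}

\begin{cor}
If $G$ has at least two states and is not a cycle, then every bijection $\tW(G)\to\tW(G')$ preserving $\D$ is induced by an isomorphism of graphs.
\end{cor}
\begin{proof}
By Theorem \ref{thm:emb} it is a Markov embedding, associated with some $\kappa':G'\to G$.
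Comparing dimensions gives $|\E'|=|\E|$.
So $\kappa'$ is bijective on edges, hence an isomorphism as in the previous proof, and $\Lambda=\one$.
\end{proof}

\begin{rem}
Some assumption is needed in Theorem \ref{thm:emb}.
Let $G$ have one state, and take $k\in\tW(K)\setminus\W(K)$ on another graph $K$.
Replace each edge $b$ of $K$ by parallel edges $(e,b)$, $e\in\E$, and put $\Phi(f)(e,b)=f(e)k(b)$.
Then $\eta_{\Phi(f)}(e,b)=f(e)\eta_k(b)$ and $\theta_{\Phi(f)}(e,b)=\log f(e)+\theta_k(b)$.
So $\Phi$ preserves $\D$ and its image is an exponential family, but the image contains no transition probability.
\end{rem}

\section{Markov chains on random trees and the potential function}

Let $T_n$ be a Galton--Watson tree with Poisson offspring of mean one, conditioned to have $n$ vertices.
Its shape is that of a uniform rooted labelled tree.
Fix $w\in\W(G)$, a state $x_0$ for the root, and an observable $\ell:\E\to\R^k$.
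Each child of a vertex in state $x$ independently chooses an edge $e\in\E_x$ with probability $w(e)$, and takes the state $t(e)$.
Let $S_n$ be the sum of $\ell$ over the $n-1$ chosen edges.

We call $(w,\ell)$ and $(w',\ell')$ {\em bisimilar} if $w$ and $w'$ lump to the same chain on some graph $K$, and $\ell$ and $\ell'$ are the pull-backs of one function on the edges of $K$.
This is the probabilistic bisimulation of Larsen and Skou \cite{LS}, in the form suited to irreducible chains with labelled edges.

\begin{thm}\label{thm:tree}
For every $\xi\in\R^k$,
$$
\Psi(\xi):=\lim_{n\to\infty}\frac1n\log\mathbb{E}\exp\la\xi,S_n\ra=\psi_G(\log w+\la\xi,\ell\ra).
$$
Two pairs $(w,\ell)$ and $(w',\ell')$ have the same function $\Psi$ on a non-empty open subset of $\R^k$ if and only if they are bisimilar.
\end{thm}
\begin{proof}
The limit is obtained by the change of measure used in \cite[\S 3.2]{DMS}.
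For $f\in\tW(G)$, let $\mathbb{P}_f$ be the law of the following branching process started from $x_0$.
A vertex in state $x$ has a Poisson number of children with mean $1+\rho_f(x)$, and each child chooses $e\in\E_x$ with probability proportional to $f(e)$.
Consider an ordered tree with $n$ vertices, in which the vertex $v$ has $c_v$ children and, unless it is the root, carries the edge $e_v$.
By (\ref{eq:theta}), its probability is
$$
\Big(\prod_vc_v!\Big)^{-1}\exp\Big(-n-\rho_f(x_0)+\sum_{v\ne\mathrm{root}}\theta_f(e_v)\Big).
$$
Take $a=\log w+\la\xi,\ell\ra$ and $f=f_a$, so that $\theta_f=a-\psi(a)\one$.
Summing over all such trees $T$ gives
$$
\mathbb{E}\exp\la\xi,S_n\ra=\exp\big((n-1)\psi(a)+\rho_f(x_0)\big)\,\frac{\mathbb{P}_f(|T|=n)}{\mathbb{P}_w(|T|=n)} .
$$
For a critical irreducible multitype Galton--Watson tree with finite second moments, $n^{-1}\log\mathbb{P}(|T|=n)\to0$ along the sizes of positive probability \cite[Lemma 3.1]{DMS}.
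This applies to both processes, because their mean matrices $A(f)$ and $A(w)$ have Perron--Frobenius root one and all sizes occur.
The formula follows.

Suppose that the two functions $\Psi$ agree on a non-empty open set.
By analyticity they agree everywhere, so $\one$ and the components of $(\ell,\ell')$ span a subspace which is isometric at $(w,w')$.
It descends by Theorem \ref{thm:rigid}, which means that the pairs are bisimilar.
The converse follows from (\ref{eq:emb}).
\end{proof}

\section{Discussions}

We have shown that the dually flat structure of $\tW$ determines Markov equivalence and, apart from the degenerate cases in Theorem \ref{thm:emb}, the Markov embeddings.
We close with a comment on its meaning and two questions.

\subsection{The statistical meaning of positive transition measures}
The proof of Theorem \ref{thm:tree} exhibits $\tW$ as the parameter space of critical multitype Poisson branching processes, with $\theta_f$ as natural parameter.
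Accordingly, $\eta_f\mapsto\D(f,w)$ coincides on the open simplex with the rate function obtained for Poisson offspring in \cite[Theorem 2.1]{DMS}.
A tree reveals several independent futures of the same state, whereas a path reveals only one.
This suggests why the larger space detects more.
Note that Markov equivalence is an exact, step-by-step notion.
Our theorems do not concern asymptotic equivalence of long trajectories in the sense of Le Cam.

\subsection{Effective bounds and other offspring laws}
Our proof gives no explicit value for the number $N$ in Corollary \ref{cor:pair}.
We do not know whether it can be taken polynomial in the numbers of edges.
Also, the transcendence argument uses the exponential form of the Poisson generating function.
It does not apply to binary trees or uniform plane trees, whose generating functions are algebraic, and we do not know whether the last assertion of Theorem \ref{thm:tree} holds for them.

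\begin{thebibliography}{99}
\bibitem{AN} S.~Amari and H.~Nagaoka, {\em Methods of Information Geometry}, Transl. Math. Monogr. 191, Amer. Math. Soc., 2000.
\bibitem{Ax} J.~Ax, On Schanuel's conjectures, Ann. of Math. 93 (1971), 252--268.
\bibitem{BCR} J.~Bochnak, M.~Coste and M.-F.~Roy, {\em Real Algebraic Geometry}, Springer, 1998.
\bibitem{Chentsov} N.~N.~Chentsov, {\em Statistical Decision Rules and Optimal Inference}, Transl. Math. Monogr. 53, Amer. Math. Soc., 1982.
\bibitem{DMS} A.~Dembo, P.~M\"orters and S.~Sheffield, Large deviations of Markov chains indexed by random trees, Ann. Inst. H. Poincar\'e Probab. Statist. 41 (2005), 971--996; arXiv:math/0306045.
\bibitem{vdD} L.~van den Dries, {\em Tame Topology and O-minimal Structures}, Cambridge Univ. Press, 1998.
\bibitem{KS} J.~G.~Kemeny and J.~L.~Snell, {\em Finite Markov Chains}, Van Nostrand, 1960.
\bibitem{LS} K.~G.~Larsen and A.~Skou, Bisimulation through probabilistic testing, Inform. and Comput. 94 (1991), 1--28.
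\bibitem{MT} B.~Marcus and S.~Tuncel, The weight-per-symbol polytope and scaffolds of invariants associated with Markov chains, Ergodic Theory Dynam. Systems 11 (1991), 129--180.
\bibitem{Nagaoka} H.~Nagaoka, The exponential family of Markov chains and its information geometry, Proc. 28th Symposium on Information Theory and Its Applications, 2005; arXiv:1701.06119.
\bibitem{Nagaoka17} H.~Nagaoka, Information-geometrical characterization of statistical models which are statistically equivalent to probability simplexes, arXiv:1701.07736.
\bibitem{Nakajima} N.~Nakajima, The space of positive transition measures on a Markov chain, arXiv:2310.11871.
\bibitem{Pemmasani} A.~Pemmasani, What the occupation law of a finite Markov chain determines: time reversal and principal minors, arXiv:2611.14587.
\bibitem{Torgersen} E.~Torgersen, {\em Comparison of Statistical Experiments}, Cambridge Univ. Press, 1991.
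\bibitem{Tuncel} S.~Tuncel, Conditional pressure and coding, Israel J. Math. 39 (1981), 101--112.
\bibitem{Wilkie} A.~J.~Wilkie, Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function, J. Amer. Math. Soc. 9 (1996), 1051--1094.
\bibitem{WW} G.~Wolfer and S.~Watanabe, Geometric aspects of data-processing of Markov chains, arXiv:2203.04575.
\end{thebibliography}

\end{document}
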